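\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lo}{\underline{\beta}}
\newcommand{\hi}{\overline{\beta}}

\title{A short proof of the optimality criterion for\\
topple-free interventions in the Abelian sandpile model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the controlled Abelian sandpile of de Jongh, J\'arai, Boucherie and van Lieshout, every toppling costs one unit, and before each addition a grain may be removed at cost $\beta$. Their main theorem concerns a policy on a finite connected graph that removes a grain from a fixed set $W$ whenever it can. If no vertex of $W$ topples in stationarity, then the policy minimizes the long-run average cost for all $\beta$ between two explicit thresholds. We derive this theorem, with the same hypotheses and thresholds, from one linear equation: conservation of sand during a single stationary step. The proof needs no bias functions, no couplings and no description of the recurrent configurations. The same equation gives a short proof of their theorem on optimal policies for the one-dimensional lattice. It also yields an example showing that the threshold condition is not necessary in general.
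\end{abstract}

\tableofcontents

\section{Introduction}

In the Abelian sandpile model \cite{BTW,Dhar}, grains fall one at a time on uniformly chosen vertices of a finite connected graph with a sink. A vertex holding too many grains topples onto its neighbors, and a single grain can set off a long avalanche of topplings. De Jongh, J\'arai, Boucherie and van Lieshout \cite{JJBL} asked how a controller should limit these avalanches if it may remove one grain before each addition. A removal costs $\beta\ge0$ and a toppling costs $1$. A policy is optimal if it minimizes the long-run average cost, called the \emph{gain}, from every initial configuration.

A \emph{local intervention policy} with intervention set $W$ removes a grain from $W$ if there is one, and otherwise does nothing. The set $W$ is \emph{topple-free} if none of its vertices topples in stationarity. The purpose of this paper is to give a short proof of the main theorem of \cite{JJBL}. We first state it without formulas; the full statement is Theorem~\ref{thm:precise}.

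\begin{thm}[{\cite[Theorems 1.1 and 3.10]{JJBL}}]\label{thm:main}
Let $W$ be topple-free under a local intervention policy $\pi_W$ with intervention set $W$. Then $\pi_W$ is optimal whenever $\lo_W\le\beta\le\hi_W$, where the thresholds \eqref{eq:thresholds} are determined by the graph and $W$.
\end{thm}

We also reprove its principal application. Take the path $\{1,\dots,L\}$, with one edge from each of its ends to the sink. Put $K=\lfloor (L-1)/2\rfloor$ and
\[
W_k=\{k+1,\dots,L-k\},\quad \beta_k=\frac{k(k+1)}2\quad(0\le k\le K),\qquad
\beta_{K+1}=\begin{cases}(L+1)^2/8,& L\text{ odd},\\ L(L+2)/8,& L\text{ even}.\end{cases}
\]
For $0\le k\le K$, let $\pi_k$ be a local intervention policy with intervention set $W_k$. We require $\pi_0$ to remove the leftmost grain. For $k\ge1$, the choice among the grains in $W_k$ is arbitrary.

\begin{thm}[{\cite[Theorem 1.2]{JJBL}}]\label{thm:1D}
For $0\le k\le K$, the set of costs $\beta\ge0$ at which $\pi_k$ is optimal is exactly $[\beta_k,\beta_{k+1}]$. For the policy that never intervenes, this set is $[\beta_{K+1},\infty)$.
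\end{thm}

The idea is to record only two things about a policy: the stationary rate $u(x)$ at which each vertex $x$ topples, and the stationary rate $r(x)$ at which grains are removed from $x$. The gain is a linear function of these rates. If time is scaled so that each vertex receives new grains at rate one, then conservation of sand reads
\[
\Delta u+r=\one,
\]
where $\Delta$ is the reduced graph Laplacian. The hypotheses on $\pi_W$ say that $u=0$ on $W$ and $r=0$ off $W$. A single inner product with the equation then evaluates the gain of $\pi_W$ and bounds the gain of every competitor. On the path, the same equation also proves topple-freeness, because it rules out a permanent backlog of grains in $W_k$.

As by-products, we recover the optimality results of \cite{JJBL} for the never-intervene policy on general graphs, and for complete graphs and stars with at least two non-sink vertices. We also show by an example that the converse of Theorem~\ref{thm:main} is false.

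\subsection{Related work}

Cajueiro and Andrade \cite{CA} used dynamic programming to study the control of a directed sandpile numerically. De Jongh, Boucherie and van Lieshout \cite{JBL} analyzed how removing sand affects the next avalanche. The average-cost problem was introduced in \cite{JJBL}, which contains the only earlier proofs of Theorems~\ref{thm:main} and~\ref{thm:1D} that we know of.

There, the gain of $\pi_W$ is supplied by \cite[Theorem 3.9]{JJBL}. Its proof uses the gain and bias of the uncontrolled chain \cite[Theorem 3.1]{JJBL} and a comparison of recurrent configurations with those of the graph in which $W$ is merged with the sink \cite[Theorem 3.4]{JJBL}. It also uses a coupling with a lazy sandpile chain on that graph, and a representation of the grains as coupled random walks. Optimality is then verified with a linear function of the configuration that extends the bias. On the path, topple-freeness is deduced from a determination of the recurrent classes by explicit sequences of additions, with a separate treatment of $k=0$ \cite[Theorem 4.2 and Proposition 4.3]{JJBL}. Our proof needs none of these intermediate results.

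We do keep the weight function $q_W$ of \cite{JJBL}, together with the observation that the thresholds are sign conditions on $\beta\one-q_W$ and $\one-\Delta q_W$. Our identity \eqref{eq:identity} is a stationary form of the one-step decomposition in their verification argument, and for $W=\emptyset$ such an average already occurs in the proof of \cite[Theorem 3.3]{JJBL}. The simplification comes from starting with the balance equation for the rates, which then does the work of the structural theory.

The balance equation is Dhar's argument for expected toppling numbers \cite{Dhar} (see also \cite{Jarai}) with a term added for removals. Bounding the cost of all policies through linear conservation laws is the achievable region method of queueing control, surveyed by Bertsimas \cite{Bertsimas}.

\subsection{Organization}

Section~\ref{sec:model} fixes the model and states the standard facts that we use. Section~\ref{sec:general} proves Theorem~\ref{thm:main}. Section~\ref{sec:applications} proves Theorem~\ref{thm:1D} and treats the other examples. Section~\ref{sec:discussion} comments on the scope of the method.

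\section{Model definition}\label{sec:model}

This section recalls the control problem of \cite{JJBL}.

\subsection{The Abelian sandpile model}

Let $\mathcal G=(V\cup\{s\},E)$ be a finite connected undirected graph with sink $s$ and $V\neq\emptyset$. Loops are excluded, and $b_{xy}$ is the number of edges joining $x$ and $y$. The reduced Laplacian $\Delta$ is the symmetric $V\times V$ matrix given by
\[
(\Delta f)(x)=\deg(x)f(x)-\sum_{y\in V}b_{xy}f(y),
\]
where $\deg(x)$ counts edges to the sink as well. We write $\ip{f}{f'}=\sum_{x\in V}f(x)f'(x)$. The all-ones vector is $\one$, and the unit vector at $x$ is $e_x$.

A configuration is a vector $\eta\in\mathbb Z_{\ge0}^V$ of grain counts. A vertex $x$ with $\eta(x)\ge\deg(x)$ may \emph{topple}: it sends one grain along each incident edge, which replaces $\eta$ by $\eta-\Delta e_x$. A configuration in which no vertex can topple is \emph{stable}, and $\Omega$ is the finite set of stable configurations. From any configuration, repeated toppling reaches $\Omega$ in finitely many steps, and the number of topplings at each vertex does not depend on their order \cite{Dhar}.

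\subsection{The sandpile Markov decision process}

A \emph{policy} $\pi$ assigns to every $\eta\in\Omega$ an action $d(\eta)$. This is either a vertex occupied in $\eta$, from which one grain is removed, or the symbol $0$, which means no removal. After the action, a grain is added at an independent uniform vertex $X\in V$ and the configuration is stabilized. If $n(y)$ counts the topplings at $y$ during this transition, then the new state and the cost incurred are
\begin{equation}\label{eq:step}
\eta'=\eta-e_{d(\eta)}+e_X-\Delta n
\qquad\text{and}\qquad
\ip{\one}{n}+\beta\ip{\one}{e_{d(\eta)}},
\end{equation}
with the convention $e_0=0$. Let $P_d$ be the transition matrix of the resulting Markov chain on $\Omega$, and let $c_d(\eta)$ be the expected cost of a transition from $\eta$.

\begin{definition}
Let $W\subseteq V$. A policy is a \emph{local intervention policy with intervention set $W$} if $d(\eta)\in W$ when $W$ contains a grain, and $d(\eta)=0$ otherwise. It is called \emph{never-intervene} if $W=\emptyset$ and \emph{always-intervene} if $W=V$. The set $W$ is \emph{topple-free} under a policy if, for every stationary distribution of $P_d$, almost surely no vertex of $W$ topples in a transition started from that distribution.
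\end{definition}

\subsection{The average-cost criterion}

We use the following facts about finite Markov chains \cite[Appendix A]{Puterman}. Each recurrent class carries a stationary distribution, and every stationary distribution is supported on recurrent states. For each initial state $\eta$, the limit $\mu^\pi_\eta=\lim_{T\to\infty}T^{-1}\sum_{t=0}^{T-1}P_d^t(\eta,\cdot)$ exists and is a stationary distribution. The \emph{gain} of $\pi$ is therefore
\begin{equation}\label{eq:gain}
g^\pi(\eta):=\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}(P_d^tc_d)(\eta)=\sum_{\zeta\in\Omega}\mu^\pi_\eta(\zeta)\,c_d(\zeta).
\end{equation}
As in \cite{JJBL}, a policy $\pi^*$ is \emph{optimal} if $g^{\pi^*}(\eta)\le g^\pi(\eta)$ for all policies $\pi$ and all $\eta\in\Omega$.

\section{Local intervention policies on general graphs}\label{sec:general}

We first derive the balance equation, which holds for every policy, and then deduce Theorem~\ref{thm:main}.

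\subsection{Conservation of sand}

Given a policy and one of its stationary distributions $\mu$, perform one transition from a configuration $\zeta$ with law $\mu$. The \emph{toppling rates} and \emph{removal rates} of $\mu$ are the nonnegative vectors
\[
u=|V|\,\EE[n],\qquad r=|V|\,\EE[e_{d(\zeta)}].
\]

\begin{lem}\label{lem:balance}
The rates of any stationary distribution satisfy
\begin{equation}\label{eq:balance}
\Delta u+r=\one.
\end{equation}
The rates of $\mu^\pi_\eta$ also satisfy $|V|\,g^\pi(\eta)=\ip{\one}{u}+\beta\ip{\one}{r}$.
\end{lem}

\begin{proof}
Take expectations in \eqref{eq:step}. The old and new configurations have the same mean, and $\EE[e_X]=\one/|V|$, which gives \eqref{eq:balance}. The second claim is \eqref{eq:gain}.
\end{proof}

\subsection{Topple-free intervention sets}

Fix $W\subseteq V$. Consider the continuous-time random walk on $\mathcal G$ that crosses each incident edge at rate one, and write $\tau_S$ for its hitting time of a set $S$, with $\tau_\emptyset=\infty$. For $x\in V$, set
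\[
\phi_W(x)=\EE_x[\tau_{W\cup\{s\}}],\qquad p_W(x)=\PP_x(\tau_W<\tau_{\{s\}}),\qquad q_W=\phi_W+\beta p_W.
\]
On $W$ we have $\phi_W=0$ and $p_W=1$. Off $W$, conditioning on the first jump gives $\Delta\phi_W=1$ and $\Delta p_W=0$. These equations determine both functions, by the maximum principle. For $w\in W$, put
\begin{align*}
D_W(w)&=1-(\Delta\phi_W)(w)=1+\sum_{v\in V\setminus W}b_{wv}\phi_W(v)\ \ge 1,\\
F_W(w)&=(\Delta p_W)(w)=b_{ws}+\sum_{v\in V\setminus W}b_{wv}\bigl(1-p_W(v)\bigr)\ \ge0.
\end{align*}
The thresholds of \cite[Theorem 3.10]{JJBL} are
\begin{equation}\label{eq:thresholds}
\lo_W=\max_{\substack{a\in V\setminus W\\ \deg(a)\ge2}}\frac{\phi_W(a)}{1-p_W(a)},
\qquad
\hi_W=\min_{\substack{w\in W\\ F_W(w)>0}}\frac{D_W(w)}{F_W(w)}.
\end{equation}
Here $\max\emptyset=0$, $\min\emptyset=\infty$, and the first ratio is $\infty$ if $p_W(a)=1$.

\begin{thm}\label{thm:precise}
Let $\pi_W$ be a local intervention policy with intervention set $W$, and let $W$ be topple-free under $\pi_W$. Then for every $\beta\ge0$,
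\begin{equation}\label{eq:gainW}
g^{\pi_W}(\eta)=\frac1{|V|}\sum_{x\in V}\bigl(\phi_W(x)+\beta p_W(x)\bigr),\qquad\eta\in\Omega.
\end{equation}
If $\lo_W\le\beta\le\hi_W$, then $\pi_W$ is optimal.
\end{thm}

\begin{proof}
Let $\pi$ be any policy, let $\eta\in\Omega$, and let $u,r$ be the rates of $\mu^\pi_\eta$. Since $\Delta$ is symmetric, the inner product of \eqref{eq:balance} with $q_W$ is
\[
\ip{q_W}{\one}=\ip{\Delta q_W}{u}+\ip{q_W}{r}.
\]
Subtract this from $|V|\,g^\pi(\eta)=\ip{\one}{u}+\beta\ip{\one}{r}$. As $\Delta q_W=1$ off $W$ and $q_W=\beta$ on $W$, what remains is
\begin{equation}\label{eq:identity}
\begin{split}
|V|\,g^\pi(\eta)-\ip{q_W}{\one}
={}&\sum_{w\in W}\bigl[D_W(w)-\beta F_W(w)\bigr]u(w)\\
&+\sum_{a\in V\setminus W}\bigl[\beta(1-p_W(a))-\phi_W(a)\bigr]r(a).
\end{split}
\end{equation}
For $\pi=\pi_W$ we have $u=0$ on $W$ by topple-freeness, and $r=0$ off $W$ by locality. Both sums vanish, which proves \eqref{eq:gainW}.

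Now let $\lo_W\le\beta\le\hi_W$. By \eqref{eq:thresholds}, every square bracket is nonnegative, except possibly those with $\deg(a)=1$. A vertex of degree one is empty in every stable configuration, so $r(a)=0$ there. Hence $|V|\,g^\pi(\eta)\ge\ip{q_W}{\one}=|V|\,g^{\pi_W}(\eta)$ for every $\pi$ and $\eta$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. Note that \eqref{eq:identity} holds for every policy, every $W\subseteq V$ and every $\beta\ge0$.

\subsection{The never-intervene policy}

The empty set is topple-free, and $p_\emptyset=0$. For $W=\emptyset$, equations \eqref{eq:gainW} and \eqref{eq:identity} therefore give
\begin{equation}\label{eq:empty}
g^\pi(\eta)-g^{\pi_\emptyset}(\eta)=\frac1{|V|}\sum_{a\in V:\ \deg(a)\ge2}\bigl(\beta-\phi_\emptyset(a)\bigr)r(a).
\end{equation}

\begin{cor}[{\cite[Theorem 3.3]{JJBL}}]
The policy $\pi_\emptyset$ is optimal if and only if $\beta\ge\phi_\emptyset(a)$ for all $a\in V$ with $\deg(a)\ge2$.
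\end{cor}

\begin{proof}
Sufficiency is clear from \eqref{eq:empty}. Suppose that $\beta<\phi_\emptyset(a)$ and $\deg(a)\ge2$. As in \cite{JJBL}, take $\pi$ to be the local intervention policy with intervention set $\{a\}$. A grain that lands on the empty vertex $a$ is still there at the end of the transition, so $a$ cannot be almost surely empty in stationarity. Thus $r(a)>0$, while $r=0$ elsewhere, and \eqref{eq:empty} is negative.
\end{proof}

\section{Applications to specific graph classes}\label{sec:applications}

We prove Theorem~\ref{thm:1D} first. The remaining two subsections are independent of that proof.

\subsection{The one-dimensional lattice}

Let $V=\{1,\dots,L\}$, and let both positions $0$ and $L+1$ stand for the sink. Every vertex has degree two, so $\Omega=\{0,1\}^L$. We begin with a consequence of the classical description of one-dimensional avalanches (see, e.g., \cite{Redig}). For completeness we include the usual proof by waves of topplings \cite{IKP}.

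\begin{lem}\label{lem:avalanche}
Add one grain to a stable configuration and stabilize. Then no initially empty vertex topples, and the number of grains in any interval of $V$ grows by at most one.
\end{lem}

\begin{proof}
Both claims are clear if the addition site $x$ is empty. Otherwise, let $i<x<j$ be the nearest empty positions, counting $0$ and $L+1$ as empty and setting $e_0=e_{L+1}=0$. Topple $x$ once, and then every other vertex strictly between $i$ and $j$ once, working outward. The net effect is to move one grain from $i+1$ to $i$ and one from $j-1$ to $j$. If $x\in\{i+1,j-1\}$, the result is stable. If not, we are in the same situation with $(i+1,j-1)$ in place of $(i,j)$.

By induction on $j-i$, only vertices strictly between $i$ and $j$ topple, and the total change, including the added grain, is $e_i+e_j-e_{i+j-x}$. An interval that contains both $i$ and $j$ also contains $i+j-x$.
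\end{proof}

\begin{lem}\label{lem:free}
For $0\le k\le K$, the set $W_k$ is topple-free under $\pi_k$.
\end{lem}

\begin{proof}
As in \cite{JJBL}, consider the set $S$ of stable configurations with at most one grain in $W_k$. From a state in $S$, the action leaves $W_k$ empty. By Lemma~\ref{lem:avalanche}, no vertex of $W_k$ then topples, and the next state is again in $S$. Each recurrent class is therefore contained in $S$ or disjoint from it, and it suffices to exclude the second case.

Suppose that a recurrent class is disjoint from $S$, so that $L\ge2$, and let $u,r$ be the rates of its stationary distribution. A grain is removed at every step, so $\ip{\one}{r}=L$. Summing \eqref{eq:balance} over $V$ gives $u(1)+u(L)+\ip{\one}{r}=L$, and hence $u(L)=0$. Moreover, $r(L)=0$: for $k\ge1$ because $L\notin W_k$, and for $k=0$ because the leftmost of two or more grains is not at $L$. So sand arrives at $L$ and never leaves. Indeed, \eqref{eq:balance} at $L$ reads
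\[
1=2u(L)-u(L-1)+r(L)\le0,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1D}]
We compute the thresholds. Let $0\le k\le K$. At the vertices $x=j$ and $x=L+1-j$, with $1\le j\le k$, the equations for $\phi_{W_k}$ and $p_{W_k}$ are solved by
\[
\phi_{W_k}(x)=\frac{j(k+1-j)}2,\qquad p_{W_k}(x)=\frac j{k+1}.
\]
The first ratio in \eqref{eq:thresholds} is thus $j(k+1)/2$, so $\lo_{W_k}=\beta_k$, also when $k=0$. Exactly two edges leave $W_k$. At its endpoint in $W_k$, each adds $k/2$ to $D_{W_k}$ and $1/(k+1)$ to $F_{W_k}$. The two endpoints are distinct unless $L=2k+1$, so
\[
\hi_{W_k}=\begin{cases}(k+1)(k+2)/2,&L>2k+1,\\ (k+1)^2/2,&L=2k+1.\end{cases}
\]
In all cases $\hi_{W_k}=\beta_{k+1}>\beta_k$. For the empty set, $\phi_\emptyset(x)=x(L+1-x)/2$, so $\lo_\emptyset=\beta_{K+1}$ and $\hi_\emptyset=\infty$. Lemma~\ref{lem:free} and Theorem~\ref{thm:precise} now give optimality on the stated intervals.

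For the converse, write $\pi_{K+1}=\pi_\emptyset$. By \eqref{eq:gainW}, the gain of $\pi_k$ is an affine function of $\beta$, with slope $(L-k)/L$ for $k\le K$ and slope $0$ for $k=K+1$. These slopes decrease strictly in $k$. For $1\le k\le K+1$, both $\pi_{k-1}$ and $\pi_k$ are optimal at $\beta_k$, so $g^{\pi_{k-1}}-g^{\pi_k}$ is a positive multiple of $\beta-\beta_k$. Thus $\pi_k$ is not optimal for $\beta<\beta_k$, and $\pi_{k-1}$ is not optimal for $\beta>\beta_k$.
\end{proof}

\begin{remark}
In \cite[Theorem 4.5]{JJBL}, $\pi_0$ may be any always-intervene policy whose recurrent states are the configurations with exactly one grain. In stationarity, such a policy empties the lattice before every addition, so $W_0$ is topple-free. The proof above therefore covers this version as well.
\end{remark}

\subsection{The complete graph and the star graph}\label{sec:complete}

Suppose that every vertex of $V$ has a neighbor in $V$. Then no transition ends in the empty configuration: either the added grain stays where it lands, or the last toppling leaves a grain at a neighbor. Consequently, every always-intervene policy has $\ip{\one}{r}=|V|$, the largest possible value.

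\begin{cor}\label{cor:flat}
Suppose that every vertex of $V$ has a neighbor in $V$, and that $\phi_\emptyset$ takes the same value $\beta^*$ at all vertices of degree at least two. Then each always-intervene policy is optimal if and only if $\beta\le\beta^*$, and $\pi_\emptyset$ is optimal if and only if $\beta\ge\beta^*$.
\end{cor}

\begin{proof}
By \eqref{eq:empty}, $g^\pi(\eta)-g^{\pi_\emptyset}(\eta)=(\beta-\beta^*)\rho$, where $\rho=\ip{\one}{r}/|V|\in[0,1]$. We have $\rho=0$ for $\pi_\emptyset$ and $\rho=1$ for every always-intervene policy.
\end{proof}

On the complete graph on $V\cup\{s\}$ with $|V|\ge2$, we have $\Delta\one=\one$, so $\beta^*=1$. On the star with $m\ge1$ leaves and one edge from the center to the sink, $\phi_\emptyset$ equals $m+1$ at the center and $m+2$ at the leaves, so $\beta^*=m+1$. These are the optimality regimes found in \cite[Sections 4.3 and 4.4]{JJBL}.

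\subsection{A counterexample to the converse}

The condition in Theorem~\ref{thm:main} is not necessary in general. Let $V=\{1,2\}$, with $b_{1s}=1$, $b_{12}=2$ and $b_{2s}=0$, and take $W=V$. Then $[\lo_V,\hi_V]=[0,1]$, and \eqref{eq:identity} becomes
\[
2g^\pi(\eta)=2\beta+(1-\beta)u(1)+u(2).
\]
Each toppling of vertex $1$ sends two grains to vertex $2$, which has degree two. Hence $n(2)\ge n(1)$ in every transition, so $u(2)\ge u(1)$. It follows that every policy has gain at least $\beta$ when $\beta\le2$.

Consider the always-intervene policy that removes from vertex $2$ whenever it is occupied, and any of its stationary distributions. By Section~\ref{sec:complete}, $\ip{\one}{r}=2$, so summing \eqref{eq:balance} gives $u(1)=0$. Vertex $2$ is empty after each action and then receives at most the added grain, so $u(2)=0$ too. Thus $V$ is topple-free and the gain is $\beta$. The policy is optimal for all $\beta\in[0,2]$, although $\hi_V=1$.

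\section{Discussion}\label{sec:discussion}

The proof replaces a decision process on $\prod_{x\in V}\deg(x)$ states by a linear program in $2|V|$ variables: minimize $\ip{\one}{u}+\beta\ip{\one}{r}$ subject to $\Delta u+r=\one$, $u,r\ge0$, and $r=0$ at vertices of degree one. The thresholds say when $q_W$ is feasible for the dual program. Locality and topple-freeness supply complementary slackness. The bias formulas and the descriptions of recurrent classes in \cite{JJBL} carry information beyond optimality, and we have not reproved them.

Two further points follow from this view. First, Theorem~\ref{thm:main} does not depend on the additions being uniform. If $X$ has law $\nu$, then $\one$ is replaced by $|V|\nu$ in \eqref{eq:balance} and \eqref{eq:identity}. The theorem then holds with the same thresholds, provided $W$ is topple-free for these dynamics.

Second, for $\lo_W\le\beta\le\hi_W$, the lower bound $g^\pi\ge\ip{q_W}{\one}/|V|$ holds whether or not $W$ is topple-free. In that range, the gain of $\pi_W$ exceeds the optimal gain by at most $|V|^{-1}$ times the first sum in \eqref{eq:identity}. Estimates of the toppling rates inside $W$ would therefore give approximate optimality on graphs such as the two-dimensional lattice. We leave such estimates open.

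\end{document}
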